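\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Cert}{\mathbf{C}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\ETR}{\exists\mathbb{R}}
\newcommand{\sETR}{\mathsf{succ}\text{-}\exists\mathbb{R}}
\newcommand{\SATp}[1]{\mathsf{SAT}_{\mathrm{prob}}^{\mathrm{#1}}}
\newcommand{\SATc}[1]{\mathsf{SAT}_{\mathrm{causal}}^{\mathrm{#1}}}
\newcommand{\Lp}[1]{\mathcal{L}_{\mathrm{prob}}^{\mathrm{#1}}}
\newcommand{\Lc}[1]{\mathcal{L}_{\mathrm{causal}}^{\mathrm{#1}}}
\newcommand{\Texp}{\mathrm{Th}(\mathbb{R}_{\exp})}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\dom}{\mathrm{dom}}

\newtheorem{theorem}{Theorem}
\newtheorem*{formal}{Theorem 1}
\newtheorem{lemma}{Lemma}[section]
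\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\title{How Much Harder is Causal Reasoning than Probabilistic Reasoning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moss\'e, Ibeling and Icard proved that four probabilistic languages have the same complexity as their causal extensions, up to polynomial-time reductions. We strengthen this theorem and find its limit. Consider any language whose atomic statements constrain the joint distribution of a list of events. We give one deterministic translation, running in \emph{quasi-linear} time, from causal satisfiability to probabilistic satisfiability. The only resource it needs is the ability to say that an event is certain. That resource cannot be dispensed with. For unconditional independence among binary variables, probabilistic satisfiability is $\NP$-complete, whereas causal satisfiability is complete for $\sETR\supseteq\NEXP$. Here causal reasoning is harder, with no unproved assumption. We also take up two questions left by the same authors. A polynomial-time translation exists for multi-agent languages, and deciding comparisons of entropies, causal or not, is Turing equivalent to Tarski's exponential function problem.
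\end{abstract}

\section{Motivation and Preview}

Causal claims say more than probabilistic ones, and one might expect them to be more expensive to reason about. \citet{MII} showed that in an important range of cases they are not. For comparisons of probabilities and for linear inequalities, satisfiability is $\NP$-complete with or without interventions. For comparisons of conditional probabilities and for polynomial inequalities, it is $\ETR$-complete with or without interventions.

Their theorem leaves open how large the overhead is. The reduction behind it guesses up to $n$ state descriptions for a formula of length $n$, each of size up to about $n^2$. A deterministic reduction is obtained only afterwards, from completeness. The theorem also leaves open how general the phenomenon is. Its proof needs models with small support, and two of the commonest devices of statistical reasoning, independence and entropy, do not allow them. To say that $k$ nonconstant variables are mutually independent already requires $2^k$ outcomes of positive probability. Independence also interacts with intervention in an unexpected way.

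\begin{example}[Independence can forbid an outcome]\label{ex:forbid}
Let $X,Y$ be binary treatments and $W$ a nonconstant binary response. Write $[x,y]W$ for the value that $W$ would take if the treatments were set to $x,y$. Suppose that
\[
W\perp (X,Y)\qquad\text{and}\qquad [x,y]W\perp (X,Y,W).
\]
Among individuals who actually receive $x,y$, the variables $W$ and $[x,y]W$ coincide. By assumption they are also independent in that group, and $W$ is nonconstant there. So the group has probability zero. Statements that name no numerical value have told us that $\neg(X=x\wedge Y=y)$ is certain.
\end{example}

We show that certainty is all that interventions contribute to the cost of reasoning.

\begin{theorem}[Informal]\label{main}
Causal reasoning is no harder than probabilistic reasoning with certainty. In more detail:
\begin{enumerate}
\item One deterministic, quasi-linear time translation witnesses this for every language of the kind defined in \S\ref{sec:languages}. If the language can express certainty or independence, there is an equally efficient translation back.
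\item In every extension of the four languages of \citet{MII}, causal and probabilistic reasoning are therefore equivalent up to a polylogarithmic factor in formula length.
\item In the language of independence alone, causal reasoning is provably harder than probabilistic reasoning.
\item In the language of entropy comparisons, both are exactly as hard as reasoning about the real exponential field.
\end{enumerate}
\end{theorem}

\subsubsection*{Relation to previous work}

The closest result is the theorem of \citet{MII}, which builds on \citet{FHM}. Later work has concentrated on summation operators. With polynomials and summation, both kinds of reasoning are $\sETR$-complete \citep{ZBL,IIM,DZBL}. With linear terms and summation, the three layers of Pearl's hierarchy are complete for $\NP^{\mathsf{PP}}$, $\mathsf{PSPACE}$ and $\NEXP$ \citep{DZBL}. Further differences between the layers arise when models are constrained \citep{BDLZ25} or formulas have bounded treewidth \citep{GGW}. These gaps rest on conjectured separations of complexity classes. To our knowledge, part 3 is the first unconditional one, and it uses neither summation nor a restricted class of models. A sum that binds values inside an intervention can refer to exponentially many interventions at once, and such languages lie outside the scope of part 1.

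On the probabilistic side, \citet{GPP} gave a polynomial-time algorithm for implication between unconditional independence statements. \emph{Conditional} independence is much harder. Adapting a construction of \citet{Li}, which uses an auxiliary coin to forbid outcomes, \citet{Mak} proved that its implication problem is co-$\NEXP$-hard for binary variables. \citet{BDLZ24} obtain $\sETR$-completeness in first-order logic with conditional independence atoms. Our separation involves no conditioning and no quantifiers. \citet{AKNS} observed that entropy constraints over fixed ranges can be written in the real exponential field, and part 4 supplies a converse. Other borrowed techniques are credited where they are used.

\subsubsection*{Overview of the paper}

We define the languages in \S\ref{sec:languages}. In \S\ref{sec:complexity} we state Theorem~\ref{main} formally, together with the results we take from the literature. The proofs occupy \S\ref{sec:results}, and \S\ref{sec:conclusion} lists some remaining questions.

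\section{Introducing the Languages}\label{sec:languages}

\subsection{Syntax}

Each variable $V\in\mathbf V$ has a finite range $\Val(V)=\{0,\dots,r_V-1\}$, with $r_V$ recorded in its name. There are infinitely many binary variables, indexed in binary. An \emph{intervention} $\alpha$ is a finite conjunction of assignments $V=v$ to distinct variables. We write $\dom(\alpha)$ for these variables and $\alpha(V)$ for their values. As in \citet{MII}, there are two languages of \emph{events}:
\[
\mathcal L_{\mathrm{prop}}:= V=v\mid\neg\mathcal L_{\mathrm{prop}}\mid\mathcal L_{\mathrm{prop}}\wedge\mathcal L_{\mathrm{prop}},
\qquad
\mathcal L_{\mathrm{full}}:= [\alpha]\mathcal L_{\mathrm{prop}}\mid\neg\mathcal L_{\mathrm{full}}\mid\mathcal L_{\mathrm{full}}\wedge\mathcal L_{\mathrm{full}}.
\]
The empty intervention embeds the first in the second. For binary $V$, we call the event $[\alpha]V=1$ a \emph{potential outcome} and abbreviate it to $[\alpha]V$.

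\begin{definition}
A \emph{signature} $*$ is a set of predicate symbols. Each symbol $Q$ has an arity $k$ and denotes an arbitrary set of probability distributions on $\{0,1\}^k$. It is either an \emph{event predicate}, which takes any events as arguments, or a \emph{variable predicate}, which takes only potential outcomes. The language $\Lc{*}$ consists of the Boolean combinations of atoms $Q(\epsilon_1,\dots,\epsilon_k)$ with $\epsilon_i\in\mathcal L_{\mathrm{full}}$. The language $\Lp{*}$ is the fragment with all $\epsilon_i\in\mathcal L_{\mathrm{prop}}$.
\end{definition}

The set denoted by $Q$ need not be semialgebraic, or effectively given in any sense. We write $+$ for the union of signatures, and single out the following ones.
\begin{itemize}
\item The signatures $\mathrm{comp}$, $\mathrm{lin}$, $\mathrm{cond}$ and $\mathrm{poly}$ compare, respectively, probabilities $\mathbf P(\epsilon)$, sums of probabilities, conditional probabilities, and polynomials in probabilities. Here a predicate symbol is an inequality with blanks in place of its events.
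\item The signature $\mathrm{cert}$ has one event predicate $\Cert(\epsilon)$, meaning that $\epsilon$ has probability one.
\item The signature $\mathrm{ind}$ has variable predicates $\mathbf A\perp\mathbf B$, meaning that the tuples $\mathbf A$ and $\mathbf B$ are independent.
\item The signature $\mathrm{ent}$ has variable predicates $H(\mathbf A)\ge H(\mathbf B)$, where $H$ is joint Shannon entropy in bits.
\item The signature $\mathrm{exp}$ compares terms built from $\mathbf P(\epsilon)$ and $H(\epsilon_1,\dots,\epsilon_k)$ by addition, multiplication and $x\mapsto e^x$.
\end{itemize}
A signature \emph{expresses certainty} if some fixed intervention-free formula scheme in it is equivalent to $\Cert(\epsilon)$ for every $\epsilon$. The first four signatures do, by $\mathbf P(\epsilon)\ge\mathbf P(\top)$ or $\mathbf P(\epsilon\mid\top)\ge\mathbf P(\top\mid\top)$, where $\top$ is a tautology.

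\subsection{Semantics}

A \emph{model} is a recursive structural causal model. It consists of a probability measure $\prob$ on exogenous settings $u$, a well-order $\prec$ on $\mathbf V$, and functions $f_V(s,u)\in\Val(V)$ that depend on the assignment $s$ only through the variables preceding $V$. Given $u$ and $\alpha$, there is a unique assignment $s_\alpha$ with
\[
s_\alpha(V)=\alpha(V)\ \text{ for }V\in\dom(\alpha),\qquad s_\alpha(V)=f_V(s_\alpha,u)\ \text{ otherwise.}
\]
The event $[\alpha]\beta$ holds at $u$ if $s_\alpha$ satisfies $\beta$. All events are assumed measurable. An atom $Q(\epsilon_1,\dots,\epsilon_k)$ is true if the joint law of the truth values of the $\epsilon_i$ lies in the set denoted by $Q$. By \emph{constant} we mean almost surely constant.

Every law on finitely many variables arises in a model whose functions depend on $u$ alone: let $u$ range over assignments. For $\Lp{*}$ we may thus identify models with laws.

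\section{Introducing the Complexity Notions}\label{sec:complexity}

Let $\SATp{*}$ and $\SATc{*}$ be the satisfiability problems for the two languages. Let $\mathsf{IMP}_{\mathrm{prob}}$ and $\mathsf{IMP}_{\mathrm{causal}}$ be the problems of deciding whether a list of independence atoms implies one further independence atom. We write $\le_{\mathrm{ql}}$ for many-one reducibility in deterministic time $n\log^{O(1)}n$ on a random-access machine, and $\equiv_{\mathrm{ql}}$ for reducibility in both directions. The class $\sETR$ and the theory $\Texp$ are reviewed below.

\begin{formal}
Let $*$ be any signature.
\begin{enumerate}
\item $\SATc{*}\le_{\mathrm{ql}}\SATp{*+cert}$. If $*$ expresses certainty or includes $\mathrm{ind}$, then $\SATc{*}\equiv_{\mathrm{ql}}\SATp{*+cert}$.
\item If $*$ includes one of $\mathrm{comp},\mathrm{lin},\mathrm{cond},\mathrm{poly}$, then $\SATc{*}\equiv_{\mathrm{ql}}\SATp{*}$.
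\item $\SATp{ind}$ is $\NP$-complete, while $\SATc{ind}$ is $\sETR$-complete. Likewise $\mathsf{IMP}_{\mathrm{prob}}\in\mathsf P$, while the complement of $\mathsf{IMP}_{\mathrm{causal}}$ is $\sETR$-complete.
\item $\SATp{ent}$, $\SATc{ent}$, $\SATp{exp}$ and $\SATc{exp}$ are all Turing equivalent to $\Texp$.
\end{enumerate}
\end{formal}

By part 2, an algorithm for one of the four probabilistic problems with nondecreasing time bound $T(n)\ge n$ gives one for the causal problem with bound $O(T(n\log^{O(1)}n))$. By part 3, there is no polynomial-time reduction from $\SATc{ind}$ to $\SATp{ind}$, even a nondeterministic one. Such a reduction would give $\NEXP=\NP$, contradicting the nondeterministic time hierarchy theorem.

\subsection{The Class $\sETR$}

The class $\sETR$ consists of the problems reducible in polynomial time to the truth of an existential sentence over the real field, where the sentence is described by a Boolean circuit \citep{ZBL}. It satisfies $\NEXP\subseteq\sETR\subseteq\mathsf{EXPSPACE}$, and it equals nondeterministic exponential time on real random-access machines \citep[Lemma 2]{BDLZ24}.

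\begin{lemma}[{\citealp[Lemma 6.4]{ZBL}}]\label{normalform}
The following problem is $\sETR$-complete. Given Boolean circuits $\xi_0,\dots,\xi_6:\{0,1\}^M\to\{0,1\}^N$, decide whether there are reals $x_i\in[-\frac18,\frac18]$, for $i\in\{0,1\}^N$, such that for all $j\in\{0,1\}^M$,
\[
x_{\xi_0(j)}=\tfrac18,\qquad x_{\xi_1(j)}+x_{\xi_2(j)}=x_{\xi_3(j)},\qquad x_{\xi_4(j)}\,x_{\xi_5(j)}=x_{\xi_6(j)}.
\]
\end{lemma}

\subsection{The Real Exponential Field}

Tarski's problem asks whether $\Texp$, the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$, is decidable. An \emph{exponential polynomial} is an element of $E_k=\mathbb Z[x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}]$. By introducing extra variables, one can effectively put any existential sentence in the form $\exists x\,g(x)=0$ with $g\in E_k$. We use two unconditional results.

\begin{lemma}\label{wilkie}
\begin{enumerate}[label=(\alph*)]
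\item \citep[Theorem 5.1]{Wil} If $g\in E_k$ has a real zero, then there are $F\in E_k^k$ and $a\in\mathbb R^k$ with $g(a)=0$, $F(a)=0$ and $\det F'(a)\neq0$.
\item \citep{MW} There is a recursive subset of $\Texp$ which, together with the true existential sentences, axiomatizes $\Texp$.
\end{enumerate}
\end{lemma}

\section{Our results}\label{sec:results}

We first give the two reductions, which prove parts 1 and 2. We then use them to characterize independence and entropy.

\subsection{Reduction}

\begin{proposition}[Reduction]\label{reduction}
For every signature, $\SATc{*}\le_{\mathrm{ql}}\SATp{*+cert}$.
\end{proposition}

As in the twin networks of \citet{BP}, we treat counterfactual values as ordinary random variables. We then declare it certain that they come from a recursive model. This leaves their joint law untouched, so no small model is needed.

The difficulty is size. A formula of length $n$ may contain nearly $n$ interventions and nearly $n$ variables, so we cannot afford to record every variable under every intervention. We record only the pairs that the formula mentions. For each we keep the value that the variable's own mechanism returns, even if the intervention overrides it. This is the \emph{natural value} of the variable \citep[see][]{RR}. The two lemmas below show that these sparse data determine whether a model exists, and that a small circuit can check them.

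Fix $\varphi\in\Lc{*}$ of length $n$, with variables $\mathbf V_\varphi$. Following \citet{MII}, let $\Val_\varphi(V)$ contain the values of $V$ mentioned in $\varphi$, and one unmentioned value if there is any. To \emph{collapse} a value is to replace it by this representative when it is unmentioned.

\begin{definition}
A \emph{row} is an occurrence of an intervention $\alpha$ in $\varphi$. A \emph{cell} is a pair $(\alpha,V)$, where $\alpha$ is a row and $V$ occurs in $\alpha$ or in its scope. There are at most $n$ cells. A \emph{table} $d$ gives each cell a value $d(\alpha,V)\in\Val_\varphi(V)$. The \emph{result} $x_d(\alpha,V)$ of the cell is $\alpha(V)$ if $V\in\dom(\alpha)$, and $d(\alpha,V)$ otherwise.

Given a linear order $\prec$ on $\mathbf V_\varphi$, define for each row $\alpha$ and each $V\in\mathbf V_\varphi$ the set of earlier \emph{overrides}
\[
D(\alpha,V)=\{(W,\alpha(W)) : W\in\dom(\alpha),\ W\prec V,\ \alpha(W)\ne d(\alpha,W)\}.
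\]
The table is \emph{coherent} for $\prec$ if any two cells $(\alpha,V),(\alpha',V)$ with $D(\alpha,V)=D(\alpha',V)$ satisfy $d(\alpha,V)=d(\alpha',V)$.
\end{definition}

\begin{lemma}[Sparse Description of Models]\label{sparse}
\begin{enumerate}[label=(\alph*)]
\item Given a model and a setting $u$, let $d_u(\alpha,V)$ be the collapse of $f_V(s_\alpha,u)$. Then $d_u$ is coherent for the order of the model, and the result of each cell $(\alpha,V)$ is the collapse of $s_\alpha(V)$.
\item If $d$ is coherent for $\prec$, then there are deterministic equations on $\mathbf V_\varphi$, respecting $\prec$, such that $s_\alpha(V)=x_d(\alpha,V)$ for every cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The claim about results is immediate. Since $\alpha(W)$ is a mentioned value, it equals $d_u(\alpha,W)$ exactly when it equals $f_W(s_\alpha,u)$. Delete all such assignments from $\alpha$ to obtain $\alpha^-$. Then $s_\alpha$ also solves the equations for $\alpha^-$, so $s_\alpha=s_{\alpha^-}$ by uniqueness. By induction along $\prec$, the values of $s_{\alpha^-}$ before $V$ depend only on the assignments that $\alpha^-$ makes before $V$. Those assignments form $D(\alpha,V)$. Hence $f_V(s_\alpha,u)$ depends on $\alpha$ only through $D(\alpha,V)$.

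(b) List the variables as $V_1\prec\dots\prec V_k$. Put $g_i(D)=d(\alpha,V_i)$ if some cell $(\alpha,V_i)$ has $D(\alpha,V_i)=D$, and $g_i(D)=0$ if there is no such cell. Coherence makes $g_i$ well defined. For any assignment $s$, let $D_1(s)=\varnothing$ and
\[
D_{i+1}(s)=\begin{cases}D_i(s)&\text{if }s(V_i)=g_i(D_i(s)),\\ D_i(s)\cup\{(V_i,s(V_i))\}&\text{otherwise.}\end{cases}
\]
Define $f_{V_i}(s)=g_i(D_i(s))$. This depends only on $s(V_1),\dots,s(V_{i-1})$.

We claim that $D_i(s_\alpha)=D(\alpha,V_i)$ for every row $\alpha$ and every $i\le k$. Both sets are empty for $i=1$. Suppose they agree at $i$. If $V_i\notin\dom(\alpha)$, then $s_\alpha(V_i)=g_i(D_i(s_\alpha))$ and neither set grows. If $V_i\in\dom(\alpha)$, then $(\alpha,V_i)$ is a cell, so $g_i(D_i(s_\alpha))=d(\alpha,V_i)$. Both sets then gain $(V_i,\alpha(V_i))$ exactly when $\alpha(V_i)\neq d(\alpha,V_i)$. This proves the claim. It follows that $f_{V}(s_\alpha)=d(\alpha,V)$ for every cell, and so $s_\alpha(V)=x_d(\alpha,V)$.
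\end{proof}

Comparing all pairs of cells would take quadratic size. Instead we give short names to the sets $D(\alpha,V)$ and check the names by sorting, a method familiar from \citet{GS}. Number the variables, and the elements of each $\Val_\varphi(V)$, with $O(\log n)$ bits. A \emph{ranking} $\rho$ gives each variable a number of $\lceil\log_2(n+1)\rceil$ bits. It defines an order $\prec_\rho$, with ties broken by the variables' numbers. Every linear order on $\mathbf V_\varphi$ has this form.

\begin{lemma}[Small Circuit for Coherence]\label{circuit}
In quasi-linear time one can construct a Boolean circuit $\Gamma(\rho,d,\nu)$ with $O(n\log^3n)$ gates that has the following property: $\Gamma(\rho,d,\nu)=1$ for some $\nu$ if and only if $d$ encodes a table coherent for $\prec_\rho$.
\end{lemma}

\begin{proof}
The input $\nu$ gives each cell $c$ a \emph{name} $\nu(c)$ of $\lceil\log_2(n+1)\rceil$ bits. The circuit does the following.
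\begin{enumerate}
\item It checks that each $d(\alpha,V)$ encodes an element of $\Val_\varphi(V)$.
\item It sorts the cells of each row by $\prec_\rho$. Each cell $c=(\alpha,V)$ carries with it $V$, $d(c)$, $\nu(c)$, and either $\alpha(V)$ or a blank. The first cell of each row must have name $0$.
\item For each cell $c=(\alpha,V)$, it emits a record with key $(1,\nu(c),V)$ and value $d(c)$.
\item It considers each cell $c=(\alpha,V)$ that has a successor $c^+$ in its row. If $V\in\dom(\alpha)$ and $\alpha(V)\ne d(c)$, it emits a record with key $(2,\nu(c),V,\alpha(V))$ and value $\nu(c^+)$. Otherwise it checks that $\nu(c^+)=\nu(c)$, and emits a dummy record with key $0$ and value $0$.
\item It sorts all records by key, and checks that adjacent records with equal keys have equal values.
\end{enumerate}
We sort $O(n)$ items in total, each of $O(\log n)$ bits. The explicit networks of \citet{Bat} do this with $O(n\log^2n)$ comparators of $O(\log n)$ gates each. The other steps take $O(n\log n)$ gates.

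Every variable in $\dom(\alpha)$ has a cell in row $\alpha$. So $D$ is empty at the first cell of a row. Moreover $D(c^+)=D(c)\cup\{(V,\alpha(V))\}$ in the first case of step 4, and $D(c^+)=D(c)$ in the second.

Suppose $d$ is coherent. Number the distinct sets $D(c)$, giving $\varnothing$ the number $0$, and let $\nu(c)$ be the number of $D(c)$. Keys of type 1 determine their values by coherence. The remaining checks succeed by the preceding paragraph.

Suppose conversely that the circuit accepts. The records of type 2 then define a partial function $\tau(\nu,V,v)$. The name $\nu(c)$ is obtained by starting from $0$ and applying $\tau$ with the members of $D(c)$ in $\prec_\rho$-order. Thus $\nu(c)$ is a function of $D(c)$. Two cells with the same variable and the same overrides therefore emit the same key of type 1, so they have the same entry in $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reduction}]
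Add to $\Gamma$ wires carrying each result $x_d(\alpha,V)$, using a single wire when $V$ is binary. Take a fresh binary variable for every wire. Let $\chi\in\mathcal L_{\mathrm{prop}}$ say that every gate is computed correctly and that $\Gamma$ accepts.

Form $\varphi^\circ$ from $\varphi$ by deleting each box $[\alpha]$ and replacing each $V=v$ in its scope by the conjunction of wire values expressing $x_d(\alpha,V)=v$. Potential outcomes become binary variables, so variable predicates still have legal arguments. The reduction outputs
\[
\varphi^\dagger\;=\;\varphi^\circ\ \wedge\ \Cert(\chi)\ \wedge\bigwedge_{Z\text{ a bit of }\rho}\big(\Cert(Z=0)\vee\Cert(Z=1)\big).
\]
It copies the predicate symbols without interpreting them, and runs in quasi-linear time.

\textbf{Completeness:} Given a model of $\varphi$, fix a ranking $\rho$ for its order. By Lemmas~\ref{sparse}(a) and~\ref{circuit}, each table $d_u$ has an accepting choice of $\nu$. Fix one choice per table. The wires are now functions of $u$. They are measurable, because $f_V(s_\alpha,u)$ is the value of $V$ under $\alpha$ with any assignment to $V$ removed. At every $u$ the formula $\chi$ holds, and each event of $\varphi$ agrees with its translation. So the law of the wires satisfies $\varphi^\dagger$.

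\textbf{Soundness:} Let $\mu$ be a law on the wires satisfying $\varphi^\dagger$. All points $u$ of its support have the same ranking $\rho$, and each carries a table coherent for $\prec_\rho$. Take these points as exogenous settings, with measure $\mu$. Let $f_V(\cdot,u)$ be the equations that Lemma~\ref{sparse}(b) gives for the table at $u$. Make the variables outside $\mathbf V_\varphi$ constant and place them last. This is a recursive model in which each event of $\varphi$ agrees with its translation at every $u$. It therefore satisfies $\varphi$.
\end{proof}

Because the construction treats each exogenous setting separately, it also applies to the multi-agent languages about which \citet[\S5]{MII} ask. We adopt the usual type-space semantics. A \emph{frame} is a finite set of settings with a measure $\prob_{a,u}$ for each agent $a$ and setting $u$. A model on the frame adds recursive equations. Formulas are Boolean combinations of events and of expressions $Q_a(\psi_1,\dots,\psi_k)$, where the arguments of an event predicate may themselves be formulas. At $u$, such an expression is evaluated using $\prob_{a,u}$.

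\begin{corollary}[Several Agents]
In polynomial time one can translate a multi-agent formula $\varphi$ over $*$ into an intervention-free formula $\psi$ over $*+\mathrm{cert}$ such that, for every frame and setting $u$, some model on the frame satisfies $\varphi$ at $u$ if and only if some model on the frame satisfies $\psi$ at $u$.
\end{corollary}

\begin{proof}
For each occurrence of a predicate in $\varphi$, let $a_1,\dots,a_j$ be the agents of the predicates on the path from the root down to and including it. Let $\Box$ range over the resulting prefixes $\Cert_{a_1}\cdots\Cert_{a_j}$ and the empty prefix. Let $\psi$ conjoin $\varphi^\circ$ with all formulas $\Box\chi$ and $Z=b\to\Box(Z=b)$, for bits $Z$ of $\rho$ and $b\in\{0,1\}$.

Completeness is proved as before. For soundness, consider the settings reached from $u$ along these sequences of agents by steps of positive probability. The truth of $\varphi$ at $u$ depends only on the events true at those settings. Each of them satisfies $\chi$ and has the same ranking as $u$. Use Lemma~\ref{sparse}(b) there, and constant equations elsewhere.
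\end{proof}

The frame is unchanged, so assumptions such as introspection or a common prior are preserved.

\subsection{Converse Reduction}

\begin{proposition}[Converse Reduction]\label{converse}
If $*$ includes $\mathrm{ind}$, then $\SATp{*+cert}\le_{\mathrm{ql}}\SATc{*}$.
\end{proposition}

The proof rests on the general form of Example~\ref{ex:forbid}. We regard a conjunction $\gamma$ of assignments both as an intervention and as an event.

\begin{lemma}[Forbidding an Outcome]\label{forbid}
Let $\mathbf X\supseteq\dom(\gamma)$ be a tuple of binary variables, and let $W\notin\mathbf X$ be binary. In any model where $W$ is nonconstant, $W\perp\mathbf X$ and $[\gamma]W\perp(\mathbf X,W)$, we have $\prob(\gamma)=0$.
\end{lemma}

\begin{proof}
Choose $w$ with $\prob([\gamma]W=w)>0$. At a setting where $\gamma$ holds, the unintervened solution also solves the equations for $\gamma$, so $[\gamma]W=W$ there. Hence
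\[
0=\prob\big(\gamma\wedge W\ne w\wedge[\gamma]W=w\big)=\prob(\gamma)\,\prob(W\neq w)\,\prob([\gamma]W=w).
\]
The last two factors are positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{converse}]
Let $\varphi\in\Lp{*+cert}$. We may assume that all its variables are binary. Indeed, any other variable $V$ occurs only under event predicates. Number $\Val_\varphi(V)$ as $0,\dots,m$ and replace $V$ by a block of $O(\log n)$ bits, reading numbers above $m$ as $m$. Each $V=v$ becomes a formula with $O(\log n)$ literals.

Write $\mathrm{Null}(\gamma)$ for the statement $\prob(\gamma)=0$. For each subformula $\epsilon$ of an argument of $\Cert$, introduce a binary variable $E_\epsilon$. Define it from its immediate subformulas by clauses of at most three literals. Conjoin $\mathrm{Null}(\gamma)$ for the assignment $\gamma$ falsifying each clause. Then push negations inward to the atoms, and replace
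\[
\Cert(\epsilon)\ \text{ by }\ \mathrm{Null}(E_\epsilon=0),\qquad
\neg\Cert(\epsilon)\ \text{ by }\ \mathrm{Null}(E_\epsilon=1)\vee\text{``$E_\epsilon$ is nonconstant.''}
\]
The resulting $\varphi'$ is equisatisfiable with $\varphi$, and the new statements occur in it only positively.

Now replace each ``$E$ is nonconstant'' by $\neg(E\perp E')$, and each $\mathrm{Null}(\gamma)$ by
\[
\neg(W\perp W')\ \wedge\ W\perp\dom(\gamma)\ \wedge\ [\gamma]W\perp(\dom(\gamma),W),
\]
using fresh $E',W,W'$ each time. This gives a formula $\varphi''\in\Lc{*}$ in quasi-linear time. By Lemma~\ref{forbid}, each replacement implies the statement it replaces. So every model of $\varphi''$ satisfies $\varphi'$.

Conversely, take a model of $\varphi'$ whose functions depend only on $u$. Add an independent fair exogenous bit $R$, and put $E'=E$ and $W'=W$. Let the equation for $W$ return $0$ when the variables in $\dom(\gamma)$ satisfy $\gamma$, and $R$ otherwise. Then $[\gamma]W=0$ always, and $W=R$ almost surely if $\prob(\gamma)=0$. So each true statement has a true replacement, and $\varphi''$ holds.
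\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, parts 1 and 2]
If $*$ expresses certainty, substituting the defining scheme for $\Cert$ gives $\SATp{*+cert}\le_{\mathrm{ql}}\SATp{*}$. Also $\Lp{*}\subseteq\Lc{*}$. Both parts now follow from Propositions~\ref{reduction} and~\ref{converse}.
\end{proof}

\subsection{Characterization: Independence}

By part 1, the gap between causal and probabilistic independence is the gap between $\SATp{ind+cert}$ and $\SATp{ind}$. The second problem is easy, because its models can be taken close to uniform once the constant variables are removed. The implication algorithm below is essentially that of \citet{GPP}. For the use of moment coordinates, compare \citet{DR}.

\begin{lemma}[Independence Alone]\label{easy}
$\SATp{ind}$ is $\NP$-complete, and $\mathsf{IMP}_{\mathrm{prob}}\in\mathsf P$.
\end{lemma}

\begin{proof}
Read the $k$ variables as taking values $\pm1$. For a set $T$ of variables, let $m_T=\mathbb E\prod_{X\in T}X$. Define the cumulants $\kappa_T$ recursively by $m_T=\sum_\pi\prod_{S\in\pi}\kappa_S$, where $\pi$ ranges over the partitions of $T$. An atom $\mathbf A\perp\mathbf B$ with disjoint sides \emph{splits} $T$ if $T\subseteq\mathbf A\cup\mathbf B$ and $T$ meets both sides.

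Monomials span all functions of binary variables. So the atom holds if and only if $m_T=m_{T\cap\mathbf A}m_{T\cap\mathbf B}$ for every $T$ it splits. If $T$ is split and $\kappa$ vanishes on its split proper subsets, then
\[
m_T=\kappa_T+m_{T\cap\mathbf A}\,m_{T\cap\mathbf B}.
\]
By induction on $|T|$, the atom holds if and only if $\kappa_T=0$ for every $T$ it splits.

Given any family $\mathcal T$ of nonempty sets, put $\kappa_T=t$ on $\mathcal T$ and $\kappa_T=0$ elsewhere. For small $t>0$, the formula $2^{-k}\sum_Tm_T\prod_{X\in T}s(X)$ defines a strictly positive law $\mu_{\mathcal T}$ on assignments $s$, with these cumulants. An atom with disjoint sides holds in $\mu_{\mathcal T}$ exactly when it splits no member of $\mathcal T$. An atom with overlapping sides fails, as it does in any law with no constant variables.

To certify satisfiability, guess the constant variables and delete them from all atoms. Then guess a family $\mathcal T$ of at most $n$ sets, and evaluate the formula in $\mu_{\mathcal T}$ by this rule. Any model yields such a certificate: for each false atom with disjoint sides, choose one split set of nonzero cumulant. For hardness, replace the letters $p_i$ of a Boolean formula by atoms $X_i\perp Y_i$.

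For implication, a variable on both sides of a premise is constant and may be deleted throughout. If the conclusion still has overlapping sides, the uniform law refutes it. Otherwise, by the above, the implication fails exactly when some $T$ is split by the conclusion $\mathbf A\perp\mathbf B$ and by no premise. Start with the single block $\mathbf A\cup\mathbf B$. Whenever a premise splits a block, replace the block by its two parts. A subset of $\mathbf A\cup\mathbf B$ split by no premise always stays within one block. So a suitable $T$ exists exactly when some final block meets both $\mathbf A$ and $\mathbf B$.
\end{proof}

With certainty we can compute functions of the variables, and one independence statement can then equate two exponentially long probability vectors. A related definition of equality in law appears in probabilistic team semantics \citep{DHKMV}. We store reals in conditional probabilities, as do \citet{ZBL}.

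\begin{lemma}[Independence with Certainty]\label{hard}
From an instance of the problem in Lemma~\ref{normalform}, one can compute in polynomial time binary variables $\mathbf X$, a variable $S\in\mathbf X$, a CNF formula $\chi$ and a list $\Sigma$ of independence atoms over $\mathbf X$ such that:
\begin{enumerate}[label=(\alph*)]
\item if some law with $S$ nonconstant satisfies $\Cert(\chi)$ and $\Sigma$, then the instance is solvable;
\item if the instance is solvable, then there is such a law with $S$ fair.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{core} consists of three blocks $(I_t,A_t)$ for $t=1,2,3$, a tuple $J$ of $M$ bits, and bits $K_1,\dots,K_4$. Each $I_t$ has $N$ bits and each $A_t$ is one bit. We read $A_1,A_2,A_3$ and $K_4$ as taking values $\pm1$. Let $\Sigma$ say that $S$, the three blocks, the bits of $J$ and the $K_i$ are mutually independent. Let it also say that the bits of $I_1$ are mutually independent. Mutual independence of a list is expressed by making each member independent of the tuple of its predecessors.

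Let $\mathbf Y,\mathbf Z$ be tuples of equal length, computed from the core by circuits. We can require that they have the same law, written $\mathbf Y\sim\mathbf Z$, as follows. Use clauses of $\chi$, with a fresh variable for each gate, to define a tuple $\mathbf M$ equal to $\mathbf Y$ when $S=0$ and to $\mathbf Z$ when $S=1$. Add $S\perp\mathbf M$ to $\Sigma$. When $S$ is nonconstant and independent of the core, the two conditional laws of $\mathbf M$ are those of $\mathbf Y$ and $\mathbf Z$. So the new atom holds exactly when $\mathbf Y\sim\mathbf Z$.

Require $(I_1,A_1)\sim(I_2,A_2)\sim(I_3,A_3)$. Require also that each bit of $I_1$, each bit of $J$ and each $K_i$ have the same law as its negation. The requirements so far say exactly that the blocks are independent copies with uniform $I_t$, and that $J$ and the $K_i$ consist of further independent fair bits. The law of the core is thus parametrized by the arbitrary numbers
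\[
a_i=\mathbb E[A_1\mid I_1=i]\in[-1,1],\qquad i\in\{0,1\}^N.
\]
Finally, for each line of the following table, require $(J,\mathbf 1_{G\wedge Y=1})\sim(J,\mathbf 1_{G\wedge Z=1})$.
\begin{center}
\begin{tabular}{l|l|l}
$G$&$Y$&$Z$\\\hline
$I_1=\xi_0(J)$&$A_1$&$1$\\
$I_t=\xi_t(J)$ for $t=1,2,3$&$A_1$ if $K_1=1$, else $A_2$&$A_3$ if $K_1=1$, else $K_4$\\
$I_t=\xi_{t+3}(J)$ for $t=1,2,3$&$A_1A_2$ if $K_1K_2K_3=1$, else $K_4$&$A_3$
\end{tabular}
\end{center}
Each event $G\wedge J=j$ has positive probability. The requirement says that $Y$ and $Z$ have equal expectations conditional on it, for every $j$. Under this conditioning the $A_t$ and $K_i$ remain independent. So the three lines say that for all $j$,
\[
a_{\xi_0(j)}=1,\qquad\tfrac12\big(a_{\xi_1(j)}+a_{\xi_2(j)}\big)=\tfrac12a_{\xi_3(j)},\qquad\tfrac18a_{\xi_4(j)}a_{\xi_5(j)}=a_{\xi_6(j)}.
\]
These are the equations of the instance for $x_i=a_i/8$, which proves (a). For (b), give the core the law with $a_i=8x_i$, take $S$ fair and independent of it, and compute the other variables as $\chi$ prescribes.
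\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 3]
Lemma~\ref{easy} gives the probabilistic claims. A real random-access machine can guess a joint law on at most $2^n$ outcomes and evaluate a formula of $\Lp{ind+cert}$ in exponential time. So $\SATp{ind+cert}\in\sETR$. This problem is hard by Lemma~\ref{hard}, where we express that $S$ is nonconstant by $\neg(S\perp S')$ with $S'$ fresh. By part 1, $\SATc{ind}$ is $\sETR$-complete.

The complement of $\mathsf{IMP}_{\mathrm{causal}}$ is a special case of $\SATc{ind}$, so only its hardness remains. Take $\mathbf X,S,\chi,\Sigma$ from Lemma~\ref{hard}, and two fresh variables $W,W'$. The premises are $\Sigma$ together with
\[
W\perp\mathbf X,\qquad W\perp W',\qquad[\gamma]W\perp(\mathbf X,W),
\]
where $\gamma$ ranges over the assignments falsifying the individual clauses of $\chi$. The conclusion is $W\perp(S,W')$.

Suppose a model satisfies the premises but not the conclusion. Then $W$ is nonconstant. So is $S$, because $W\perp W'$. Lemma~\ref{forbid} gives $\Cert(\chi)$, and the instance is solvable by Lemma~\ref{hard}(a).

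Conversely, let $\mathbf X$ depend only on $u$ and have the law given by Lemma~\ref{hard}(b). Let $R$ be an independent fair exogenous bit. Use the equations $W=R\cdot\mathbf 1_{\chi(\mathbf X)}$ and $W'=W\oplus S$. Then $W=R$ almost surely, and $[\gamma]W=0$ for each $\gamma$. Since $S$ is fair, all the premises hold. The conclusion fails, because $W=S\oplus W'$.
\end{proof}

\subsection{Characterization: Entropy}

The language $\Lp{ent}$ has no constants, no arithmetic and no probability terms. We recover $\Texp$ from it in three steps. We first make its entropies describe all partitions of a finite set. We then extract arithmetic and the binary entropy function $h(p)=-p\log_2p-(1-p)\log_2(1-p)$. Finally we obtain \emph{strict} exponential inequalities from chords of $h$, and show that strict inequalities suffice.

\begin{lemma}[Describing a Sample Space]\label{partitions}
Let $N=2^t\ge8$. For each partition $\pi$ of $[N]=\{1,\dots,N\}$, take a tuple $\mathbf A_\pi$ of $t$ fresh binary variables. One can compute $\Lambda\in\Lp{ent}$ whose models realize exactly the following vectors $(H(\mathbf A_\pi))_\pi$: those listing the entropies of the partitions $\pi$ under a strictly positive law on $[N]$.
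\end{lemma}

\begin{proof}
The atom $H(\mathbf A_\pi)\ge H(\mathbf A_\pi,\mathbf A_{\pi'})$ says that $\mathbf A_{\pi'}$ is almost surely a function of $\mathbf A_\pi$. Let $\Lambda$ assert it when $\pi$ refines $\pi'$, and deny it otherwise. Given a strictly positive law on $[N]$, we satisfy $\Lambda$ by letting $\mathbf A_\pi$ encode the block of a random point.

Conversely, take a model of $\Lambda$. Let $\Omega$ be the support of the tuple belonging to the finest partition, so $|\Omega|\le N$. Each $\mathbf A_\pi$ induces a partition $\sigma(\pi)$ of $\Omega$, and $\sigma$ preserves and reflects refinement. It is therefore injective. Counting partitions shows that $|\Omega|=N$ and that $\sigma$ is a lattice isomorphism.

Such an isomorphism is induced by a bijection of the underlying sets \citep{Ore}. To recall why, identify the atoms of the lattice with unordered pairs. Two distinct pairs intersect exactly when their join lies above three atoms. A family of $N-1\ge4$ pairwise intersecting pairs consists of all pairs through one point. So $\sigma$ determines a bijection $[N]\to\Omega$ that induces it on pairs, and hence on all partitions. Transport the law on $\Omega$ along this bijection.
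\end{proof}

An \emph{$h$-formula} is built by $\wedge$, $\vee$ and $\exists$ from polynomial equations and strict polynomial inequalities with rational coefficients, and from the relation ``$0<x<1$ and $y=h(x)$.'' Its variables range over $\mathbb R$.

\begin{lemma}[Arithmetic from Entropy]\label{arithmetic}
The truth of $h$-sentences is decidable with an oracle for $\SATp{ent}$.
\end{lemma}

\begin{proof}
Merging two blocks of masses $a,b>0$ lowers the entropy of a partition by $\ell(a,b)=(a+b)\,h\big(\frac a{a+b}\big)$. Consider systems in $m$ positive unknowns with constraints of the forms
\begin{equation}\label{forms}
a=b,\qquad a+b=c,\qquad\ell(a,b)=\ell(c,d),\qquad\ell(a,b)+\ell(c,d)=\ell(e,f).
\end{equation}
By introducing copies, we may assume that the unknowns within each constraint are distinct. The constraints are homogeneous. So we may take the unknowns to be the first $m$ masses of a strictly positive law $p$ on $[N]$, where $N>m$ is as in Lemma~\ref{partitions}.

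For disjoint $S,T\subseteq[m]$ we have $p(S)+p(T)<1$. Hence $p(S)=p(T)$ exactly when $h(p(S))=h(p(T))$. The first two forms in (\ref{forms}) are thus equalities between entropies of two-block partitions. The last two are equalities between entropies of partitions that merge only the indicated pairs of points. By Lemma~\ref{partitions}, the oracle decides whether such a system is solvable.

Now choose an unknown $u$ as unit, and let each unknown $a$ represent $a/u$. By strict concavity of $h$,
\[
\ell(a,b)+\ell(c,d)=\ell(a+c,b+d)\iff ad=bc.
\]
This lets us express $xy=uz$, which is multiplication of the represented numbers. Since $\ell(w,w)=2w$, the constraints $x+x'=u$, $w+w=y$ and $\ell(x,x')=\ell(w,w)$ express that $x<u$ and $y/u=h(x/u)$. We can therefore decide systems of constraints $x=1$, $x+y=z$, $xy=z$ and $y=h(x)$ over the positive reals.

Any $h$-sentence reduces to a finite disjunction of these systems. Pass to disjunctive normal form, and write each real as a difference of positive unknowns. Give the two arguments of each $h$-relation positive names of their own. In each polynomial constraint, move negative terms across and add $1$ to both sides. Finally, use positive slack variables for the inequalities, and name all subterms.
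\end{proof}

\begin{lemma}[Strict Inequalities]\label{strict}
Given $f\in E_k$, one can compute an $h$-formula defining $f(x)>0$.
\end{lemma}

\begin{proof}
Call a function $f$ \emph{bracketed} if we have $h$-formulas for both $y<f(x)$ and $y>f(x)$. Polynomials are bracketed. A product of bracketed functions is bracketed: $y<fg$ holds exactly when there are $a<f<a'$ and $b<g<b'$ with $y$ below each of $ab,ab',a'b,a'b'$. The reverse inequality is symmetric, and sums are treated in the same way. It remains to bracket $e^x$.

For $x>0$ put $p=1/(1+x)$, so that $h'(p)=\log_2x$. By concavity and differentiability, $y<\log_2x$ holds exactly when
\[
h(q)-h(p)>y\,(q-p)
\]
for some $q\in(p,1)$. Likewise $y>\log_2x$ holds exactly when the same inequality holds for some $q\in(0,p)$. So $\log_2$ is bracketed.

For $s>0$ we have
\[
\frac{s}{(1+s)\log_2(1+s)}<\ln2<\frac s{\log_2(1+s)},
\]
and both bounds tend to $\ln2$ as $s\to0$. Thus $y<\ln2$ exactly when $yz(1+s)<s$ for some $s>0$ and $z>\log_2(1+s)$. Similarly, $y>\ln2$ exactly when $yz>s$ for some $s>0$ and $0<z<\log_2(1+s)$. So the constant $\ln 2$ is bracketed, and hence so is $\ln x=\ln2\cdot\log_2x$. Finally, $y<e^x$ means that $y\le0$, or that $y>0$ and $x>\ln y$. And $y>e^x$ means that $y>0$ and $x<\ln y$.
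\end{proof}

The last step follows the plan of \citet{MW}, who certify zeros by means of nonsingular systems. They use Schanuel's conjecture to certify that a further function vanishes at the solution of such a system. We use a negative answer from the oracle.

\begin{proof}[Proof of Theorem~\ref{main}, part 4]
All four problems contain $\SATp{ent}$ and are contained in $\SATc{exp}$. By part 2, the latter reduces to $\SATp{exp}$. That problem reduces to $\Texp$ by quantifying over the finitely many entries of the joint law, since entropy is definable from $\exp$.

It remains to decide $\Texp$ with an oracle for $\SATp{ent}$. It suffices to enumerate those $g\in E_k$ that have a real zero. Lemma~\ref{wilkie}(b) then lets us enumerate $\Texp$, and we decide a sentence by waiting for it or its negation.

A \emph{certificate} for $g$ consists of a tuple $F\in E_k^k$, a closed bounded box $B$ with rational corners, a rational point $b$ in its interior, and a positive integer $L$, such that:
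\begin{enumerate}[label=(\roman*)]
\item $(\det F')^2>0$ on $B$, and $\|F(x)\|^2>\|F(b)\|^2$ on the boundary of $B$;
\item no $x$ in the interior of $B$ satisfies $g(x)^2>L\|F(x)\|^2$.
\end{enumerate}
Condition (i) consists of strict inequalities on compact sets. When it is true, it can be verified by evaluating on a sufficiently fine grid, using explicit bounds on the derivatives. Condition (ii) is decidable with the oracle, by Lemmas~\ref{arithmetic} and~\ref{strict}. So we can enumerate all certificates. We claim that $g$ has a certificate exactly when it has a zero.

Given a certificate, (i) shows that $\|F\|^2$ attains its minimum over $B$ at an interior point $a$. There $F'(a)^{\mathsf T}F(a)=0$, so $F(a)=0$. By (ii), $g(a)=0$.

Conversely, if $g$ has a zero, take $F$ and $a$ from Lemma~\ref{wilkie}(a). There are $c,C>0$ such that, on a small rational box $B$ with $a$ in its interior,
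\[
\det F'(x)\ne0,\qquad\|F(x)\|\ge c\|x-a\|,\qquad|g(x)|\le C\|x-a\|.
\]
Any integer $L\ge C^2/c^2$ satisfies (ii). Any rational $b$ close enough to $a$ satisfies (i).
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

Theorem~\ref{main} gives a reason for the coincidence found by \citet{MII}. Once an order is fixed, recursive causal structure restricts only which combinations of potential outcomes can occur, and the restriction has a description barely longer than the formula itself. A language that can already declare events certain absorbs it at almost no cost, whatever its arithmetic and however large its models. A language that cannot do so may acquire the ability through interventions. For independence, this moves the implication problem from polynomial time to co-$\NEXP$-hardness.

Several questions remain. The logarithmic factors in Lemma~\ref{circuit} come from naming and sorting, and we do not know whether a translation of linear size exists. Part 1 gives only an upper bound for signatures with neither certainty nor independence, and it would be interesting to determine which of them exhibit a gap. Finally, our lower bound for entropy uses Boolean combinations of many comparisons. We leave open whether the validity of a single linear entropy inequality over binary variables is already as hard as Tarski's problem.

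\end{document}
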